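\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\D{\mathcal{D}}
\def\Z{\mathcal{Z}}
\def\L{\mathcal{L}}
\def\Lh{\widehat{\mathcal{L}}}
\def\Nh{\widehat{N}}
\def\wh{\widehat{w}}
\def\eo{\epsilon_{\mathrm{opt}}}
\def\ep{\epsilon_{\mathrm{prior}}}
\def\ERM{\mathrm{ERM}}
\newcommand{\nL}[1]{\|#1\|_{L^2}}

\begin{document}

\title{Passive Learning with Target Risk in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how many random examples are needed to come within a constant factor of a feasible target risk when errors are measured in an arbitrary norm, so that neither smoothness nor strong convexity is available. The loss is the squared norm of a linear residual in $d$ parameters, and the only assumption is a bound $\kappa$ on the condition number. The known sample bound is $O(\kappa d)$, and empirical risk minimization can need $\Omega(d)$ examples even when $\kappa=2$. We prove that, for every integer $q$, a sample of size $O(q\kappa d^{1/q}\log^3 d)$ gives risk $O((4\kappa)^{q-1})$ times the target. Conversely, for $\kappa\ge4$ and large $d$, no learner with $d^{1/q}/32$ examples can guarantee a factor below $\frac12(\kappa/2)^{q-1}$. Thus every positive power of $d$ buys a constant factor, and $d^{o(1)}$ does not. The learner that attains this tradeoff is bagged empirical risk minimization. For regression with missing outputs, it needs only polylogarithmically many examples in $d$. Finally, in infinite dimension, the sample complexity is at most logarithmic in the inverse target risk if the space does not contain $\ell_1^k$ uniformly, and is infinite if it does.
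\end{abstract}

\section{Introduction}

A passive learner receives $n$ independent examples from an unknown distribution and must return a hypothesis of small expected loss. The classical goal is a risk within an additive $\epsilon$ of the optimal risk $\eo$, and its price is polynomial in $1/\epsilon$. Mahdavi and Jin~\cite{MJ} proposed a different goal: a feasible \emph{target risk} $\ep\ge\eo$ is fixed in advance, and any hypothesis of risk $O(\ep)$ is accepted. For linear predictors in $\R^d$ with a smooth loss and a strongly convex risk of condition number $\kappa$, they obtained a sample complexity of about $d\kappa^4\log(1/\ep)$. They pointed to the factor $d$ as a limitation and asked whether logarithmic sample complexity is possible in infinite dimension.

In Euclidean geometry the answer is now known. Stochastic gradient methods need neither the factor $d$ nor the value of the target~\cite{ZZ,WS}. Those arguments depend on the geometry, however. When an example is a whole vector of measurements, such as an image or a batch of tasks, its error is often measured by a maximum, a mixed norm or an operator norm. For a general norm the available tools all cost a factor $d$. Uniform convergence takes $O(\kappa d)$ examples~\cite{Sch}, mirror descent is dimension free only in uniformly convex geometries~\cite{NY,SST}, and empirical risk minimization (ERM) can require $\Omega(d)$ examples~\cite{Fel}.

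In this work we determine the price of dimension for regression in general norms. The loss is $\|Aw-y\|^2$, where the linear map $A$, the label $y$ and even the norm are random. We assume only that no example is more than $\kappa$ times as sensitive to a change of parameters as the average example. Our results are as follows.
\begin{itemize}
\item For each fixed $q$, the sample size needed for a risk of order $\kappa^{q-1}\ep$ is $d^{1/q}$, up to a factor $\kappa\log^3 d$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). To our knowledge, no constant factor was previously known with $o(d)$ examples.
\item For regression with missing outputs, $O(\log^4 d)$ examples give a constant factor, although ERM can need $\Omega(d)$ (Theorems~\ref{thm:linear} and~\ref{thm:log}).
\item We identify exactly the Banach spaces in which the question of~\cite{MJ} has a positive answer for these losses (Theorem~\ref{thm:banach}).
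\end{itemize}
Both finite-dimensional upper bounds are attained by one algorithm, which knows neither the geometry of the risk, nor $\kappa$, nor the target.

The idea is that the \emph{mean} of an empirical minimizer is accurate long before the minimizer itself is. Fitting the sample ties each order of the minimizer's dependence on the examples to the next order, and the $q$th order is negligible once $n^q$ is large compared with $d$. In a general norm one cannot reach this mean by averaging $o(d)$ independent copies. We show that averaging over overlapping half-samples is nevertheless as accurate, up to a constant.

These results are consistent with the $\Omega(d)$ lower bounds for stochastic optimization over the cube~\cite{NY}. Those bounds concern additive error, whereas a target risk allows a multiplicative slack.

\subsection{More Related Work}

\paragraph{Sampling and Sparsification}
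Our condition number is the maximal \emph{sensitivity} of the coreset literature~\cite{LS}, and the bound $O(\kappa d)$ is the net argument of Schechtman~\cite{Sch}. Sharper bounds are known for $\ell_p$ losses~\cite{WY} and for regularized classification~\cite{AMOP}. Sums of arbitrary norms can be sparsified to $\widetilde O(d)$ terms~\cite{JLLS}. These works approximate the entire objective. At our sample sizes the empirical objective can be off by a power of $d$ (Theorem~\ref{thm:linear}).

\paragraph{Learnability and Bagging}
The failure of ERM in convex learning was discovered in~\cite{SSSS} and quantified in~\cite{Fel,CLY,BL}. Bagging is due to Breiman~\cite{Bre}. It is known to damp the higher-order terms of a statistic~\cite{BS,FH}, to give first-order stability~\cite{SBW}, and to be an optimal PAC learner~\cite{Lar}. Averages of independent empirical minimizers were studied in~\cite{ZDW}. Two devices in our analysis are borrowed. Trading the distance to Euclidean space against geometric decay in the degree comes from Pisier's bound on the $K$-convexity constant~\cite{Pis}. Our use of Markov's inequality is familiar from the polynomial method~\cite{NS}.

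\paragraph{Outline}
Section~\ref{sec:prelim} describes the setting. Section~\ref{sec:curse} shows what forces a linear sample size and how it can be avoided. Section~\ref{sec:alg} states the algorithm and the results, Section~\ref{sec:analysis} analyzes the algorithm, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

An example $z\in\Z$ consists of a normed space with norm $\|\cdot\|_z$, a linear map $A_z$ from $\R^d$ to that space, and a label $y_z$ in it. Examples are drawn independently from an unknown distribution $\D$. The loss and risk of $w\in\R^d$ are
\[
\ell(w,z)=\|A_zw-y_z\|_z^2,\qquad \L(w)=\E\,\ell(w,z).
\]
We assume that the risk is finite and that all maps considered are measurable. Nothing else is assumed about the labels. Put
\[
N_z(u)=\|A_zu\|_z,\qquad \|u\|=\big(\E\,N_z(u)^2\big)^{1/2}.
\]
The symbol $\|\cdot\|$ without a subscript always denotes this seminorm, which the learner does not know.

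\begin{definition}[Condition number]
The problem has condition number at most $\kappa\ge1$ if, almost surely, $N_z(u)^2\le\kappa\|u\|^2$ for all $u$.
\end{definition}

If $N_z(u)^2\le\beta\|u\|_X^2$ and $\E N_z(u)^2\ge\alpha\|u\|_X^2$ for some norm $\|\cdot\|_X$, we may take $\kappa=\beta/\alpha$. For least squares with the Euclidean norm, this is the ratio of smoothness to strong convexity used in~\cite{MJ}.

Directions with $\|u\|=0$ affect no loss, so we pass to the quotient and treat $\|\cdot\|$ as a norm. Let $w_*$ minimize $\L$, so that $\L(w_*)=\eo\le\ep$. The triangle inequality gives
\begin{equation}\label{eq:tri}
N_z(w-w_*)\le\sqrt{\ell(w,z)}+\sqrt{\ell(w_*,z)},\qquad
\sqrt{\L(w)}\le\sqrt{\L(w_*)}+\|w-w_*\|.
\end{equation}

\begin{definition}[Missing outputs]
Fix a linear map $\Phi:\R^d\to\R^\Omega$, where $\Omega$ is a finite set of any size. Fix a norm $\|\cdot\|_\circ$ on $\R^\Omega$ that is monotone in the absolute values of the coordinates. A problem has \emph{missing outputs with coverage $\pi$} if
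\[
\ell(w,z)=\|\mathbf 1_I\cdot(\Phi w-y)\|_\circ^2,
\]
where the random set $I\subseteq\Omega$ satisfies $\Pr(j\in I)\ge\pi$ for every $j$. The joint law of $(I,y)$ is otherwise arbitrary.
\end{definition}

For such a problem, Jensen's inequality gives
\begin{equation}\label{eq:mask}
\pi\|\Phi u\|_\circ\le\|u\|\le\|\Phi u\|_\circ,
\end{equation}
so $\kappa\le\pi^{-2}$ in every dimension.

We use four classical facts. For a random vector $u$, write $\nL{u}=(\E\|u\|^2)^{1/2}$.
\begin{itemize}
\item \emph{John's theorem.} There is a Euclidean norm $|\cdot|$ with $|u|\le\|u\|\le\sqrt d\,|u|$.
\item \emph{Auerbach's lemma.} There is a basis of unit vectors $e_1,\dots,e_d$ whose coordinate functionals satisfy $|e_k^*(u)|\le\|u\|$.
\item \emph{Markov's polynomial inequality.} A real polynomial $P$ of degree at most $D$ satisfies $\max_{[0,m]}|P'|\le(2D^2/m)\max_{[0,m]}|P|$. Applying linear functionals extends this to coefficients in any normed space.
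\item \emph{Hoeffding's decomposition}~\cite{Hoe}. Call $u:\Z^m\to\R^d$ a \emph{kernel} if it is symmetric in its arguments and square integrable. Its components are the kernels
\begin{equation}\label{eq:comp}
u_j(z_1,\dots,z_j)=\sum_{I\subseteq[j]}(-1)^{j-|I|}\,\E[u\mid z_I],\qquad 0\le j\le m.
\end{equation}
We have $\E[u\mid z_T]=\sum_{I\subseteq T}u_{|I|}(z_I)$, and terms with different index sets $I$ are orthogonal for any inner product on $\R^d$. In particular,
\begin{equation}\label{eq:parseval}
\sum_{j=0}^m\binom mj\,\E|u_j|^2=\E|u|^2\le\nL{u}^2 .
\end{equation}
\end{itemize}

\section{The Curse of Dimension}\label{sec:curse}

A bounded condition number makes the loss of each fixed hypothesis easy to estimate within a constant factor. A union bound over a net of the unit sphere then shows that ERM succeeds with $O(\kappa d)$ examples. The next theorem shows that any improvement must both go beyond ERM and use more than convexity of the loss. Part (a) adapts Feldman's construction~\cite{Fel}. The proof is in Appendix~\ref{app:lower}.

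\begin{theorem}[Linear Lower Bounds]\label{thm:linear}
Let $d\ge18n$.
\begin{enumerate}
\item[(a)] There is a problem with missing outputs, with $\pi=1/2$, $\kappa=2$ and $\eo>0$, such that with probability at least $1-e^{-4}$ some empirical minimizer on $n$ examples has risk at least $\frac{d}{18n}\eo$.
\item[(b)] Suppose that arbitrary nonnegative convex losses on $\R^d$ are allowed, subject to $\ell(w,z)\le100\,\L(w)$ for all $w$. For every learner using $n$ examples, there is a problem with $\eo=0$ on which its risk is at least $1/25$ with probability at least $1-e^{-d/15}$.
\end{enumerate}
\end{theorem}

Here is, informally, how the linear residual helps. Let $u$ be the error of an empirical minimizer on $n$ examples. The vector $\E[u\mid z_1]=u_0+u_1(z_1)$ fits the example $z_1$. Hence the bias $\|u_0\|$ is at most the noise level plus $\sqrt\kappa\,\nL{u_1}$. In a Euclidean norm, \eqref{eq:parseval} makes $u_1$ smaller than $u$ by a factor $\sqrt n$, which is the usual stability argument. In a general norm we get only $\nL{u_1}\le\sqrt{d/n}\,\nL{u}$, which is useless for $n<d$.

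The step can be repeated, because a \emph{difference} of vectors that fit an example also fits it. This bounds $u_1$ by $u_2$, then $u_2$ by $u_3$, and so on. After $q$ steps we have paid $\sqrt\kappa$ at each step, but we pay for John's theorem only once, in the factor $\sqrt{d/\binom nq}$.

\section{Algorithm and Main Result}\label{sec:alg}

\subsection{Description of Algorithm}

Let $\ERM$ be any rule that returns a minimizer of the empirical loss and ignores the order of the examples. It may break ties as badly as in Theorem~\ref{thm:linear}(a). Algorithm~\ref{alg} averages its outputs over overlapping subsamples.

\begin{algorithm}[h]
\caption{Anchored Bagging}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $n$ examples
\STATE \textbf{Initialization:} set $m=\lfloor n/3\rfloor$ and $M=1024d^3$; take $m$ examples as the \emph{anchor} $S_0$ and $2m$ others as the \emph{pool}
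\FOR{$k=1,\dots,M$}
\STATE Draw a uniformly random set $T_k$ of $m$ examples from the pool
\STATE Compute $w_k=\ERM(S_0\cup T_k)$
\ENDFOR
\STATE \textbf{Output:} $\wh=\frac1M\sum_{k=1}^M w_k$
\end{algorithmic}
\end{algorithm}

Three features of the algorithm matter.
\begin{itemize}
\item The anchor is shared by all runs. It confines them to a region that is only polynomially larger than the desired error. It plays the role of the shrinking domains of~\cite{MJ} without using $\ep$.
\item The subsamples overlap. This allows far more runs than there are examples, and it suppresses the $j$th Hoeffding component geometrically in $j$.
\item The computation consists of polynomially many convex programs, which can be solved in parallel.
\end{itemize}

\subsection{Main Result on Sample Complexity}

Throughout, $c$ denotes a sufficiently large universal constant.

\begin{theorem}[Upper Bound]\label{thm:main}
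Suppose that the condition number is at most $\kappa$, and let $q\ge1$ be an integer. If
\[
n\ge c\,q\,\kappa\,d^{1/q}\log^3(2d),
\]
then with probability at least $3/4$, Algorithm~\ref{alg} returns $\wh$ with
\[
\L(\wh)\le c\,(4\kappa)^{q-1}\eo\le c\,(4\kappa)^{q-1}\ep.
\]
\end{theorem}

The sample size does not depend on the target risk or on a bound for $w_*$. The next theorem, proved in Appendix~\ref{app:lower}, shows that both exponents, $1/q$ and $q-1$, are right.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $4\le\kappa\le n\le d/128$. For every learner that uses $n$ examples and knows $\ep$, there is a problem with condition number at most $\kappa$ and $\eo\le\ep=1$ on which, with probability at least $1-e^{-d/32}$,
\[
\L(\wh)\ge\frac12\Big(\frac\kappa2\Big)^{\ln(d/(32n))/\ln(16n)}\ep.
\]
If $n\le d^{1/q}/32$, the factor is at least $\frac12(\kappa/2)^{q-1}$.
\end{theorem}

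\begin{corollary}[Sample Complexity]
Fix $\kappa\ge4$ and $a\in(0,1)$. Let $C^*$ be the infimum of the factors $C$ such that some learner with $\lceil d^a\rceil$ examples guarantees risk at most $C\ep$ with probability $3/4$. For all large $d$,
\[
\tfrac14(\kappa/2)^{1/a-1}\le C^*\le c\,(4\kappa)^{1/a}.
\]
With $d^{o(1)}$ examples, no constant factor can be guaranteed.
\end{corollary}

To obtain the corollary, take $q=\lfloor1/a\rfloor+1$ in Theorem~\ref{thm:main} and let $d\to\infty$ in Theorem~\ref{thm:lower}. On easier problems the same algorithm does much better, with no change.

\begin{theorem}[Polylogarithmic Cases]\label{thm:log}
Each of the following holds for Algorithm~\ref{alg} with probability at least $3/4$.
\begin{enumerate}
\item[(a)] If $\|\cdot\|$ comes from an inner product and $n\ge c\kappa\log^3(2d)$, then $\L(\wh)\le c\,\eo$.
\item[(b)] For missing outputs with coverage $\pi$, if $n\ge c\pi^{-1}\log^4(2d/\pi)$, then $\L(\wh)\le c\pi^{-2}\eo$.
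\end{enumerate}
\end{theorem}

Part (a) shows that only logarithms are lost in the familiar Euclidean case. Part (b) covers the problem of Theorem~\ref{thm:linear}(a), on which bagging therefore lowers the sample complexity of the worst ERM from $\Omega(d)$ to $O(\log^4d)$.

We turn to the non-parametric setting. Let $w$ range over a separable Banach space $X$, and assume that
\[
N_z(u)^2\le\beta\|u\|_X^2,\qquad \|u\|^2\ge\alpha\|u\|_X^2 .
\]
Assume also that some $w_*$ has $\|w_*\|_X\le R$ and $\L(w_*)\le\ep$. The learner knows $X,\alpha,\beta,R$ and $\ep>0$. We say that $X$ \emph{contains $\ell_1^k$ uniformly} if, for every $k$, it has vectors $x_1,\dots,x_k$ such that
\begin{equation}\label{eq:l1}
\tfrac12\sum_j|a_j|\le\Big\|\sum_ja_jx_j\Big\|_X\le\sum_j|a_j|\qquad\text{for all }a\in\R^k.
\end{equation}

\begin{theorem}[Non-parametric Dichotomy]\label{thm:banach}\leavevmode
\begin{enumerate}
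\item[(a)] If $X$ does not contain $\ell_1^k$ uniformly, some learner achieves $\E\L(\wh)\le144\,\ep$ with $C\log(2+\beta R^2/\ep)$ examples, where $C$ depends only on $X$ and $\beta/\alpha$.
\item[(b)] Otherwise, let $\beta=R=1$ and $\alpha=1/289$. For every $n$ and every learner using $n$ examples, there is a problem with $\L(w_*)=0$ on which $\L(\wh)\ge\alpha/4$ with probability at least $3/4$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:banach}.

\begin{remark}[Confidence]\upshape
The median method~\cite{NY,HS} raises $3/4$ to $1-\delta$ at the cost of a factor $O(\log(1/\delta))$ in the sample size. Our proofs give a bound $\|\wh-w_*\|\le\rho$, so a majority of $k=O(\log(1/\delta))$ independent outputs satisfy it. By Chernoff's bound, $O(\kappa\log(k/\delta))$ further examples estimate all pairwise distances within a factor $\sqrt2$. Choose the output that has the smallest estimated ball containing a majority of the outputs. It lies within $5\rho$ of $w_*$.
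\end{remark}

\begin{remark}[Scope]\upshape
If $\ERM$ minimizes only up to a factor $\lambda$, the risk bounds are multiplied by $\lambda$, since minimality is used only in~\eqref{eq:fit}. The upper bounds therefore apply to every loss, convex or not, that is within a constant factor of the squared norm of a linear residual. Sample sizes below $d$ require vector-valued examples: for scalar regression with full-rank covariance, $\kappa\ge d$.
\end{remark}

\section{Analysis}\label{sec:analysis}

The analysis separates a property of the distribution from the work done by bagging. For a kernel $u$, define its \emph{in-sample size}
\[
\tau(u)=\big(\E\,N_{z_1}(u(z_1,z_2,\dots))^2\big)^{1/2}.
\]
By symmetry, any other argument of $u$ may replace $z_1$ in the subscript. For an integer $b\ge1$ and a number $\Gamma\ge1$, we say that $\D$ has the \emph{$(b,\Gamma)$-bias property} if every kernel $u:\Z^b\to\R^d$ satisfies
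\begin{equation}\label{eq:bias}
\|\E u\|\le\Gamma\,\tau(u)+\tfrac12\nL{u}.
\end{equation}
The key step is that this weak statement about means implies an accurate output.

\begin{theorem}\label{thm:key}
Suppose that $\D$ has the $(b,\Gamma)$-bias property, and let $J=\lceil\log_2(32d)\rceil$. If $m\ge36\,bJ^3$, then with probability at least $3/4$, Algorithm~\ref{alg} returns $\wh$ with
\[
\|\wh-w_*\|\le64\,\Gamma\sqrt{\eo}.
\]
\end{theorem}

The following lemma supplies the property. It makes the argument of Section~\ref{sec:curse} precise and is proved in Appendix~\ref{app:bias}.

\begin{lemma}\label{lem:bias}
Let the condition number be at most $\kappa$. The $(b,\Gamma)$-bias property holds
\begin{enumerate}
\item[(i)] with $b=\lceil4q\kappa d^{1/q}\rceil$ and $\Gamma=2(2\sqrt\kappa)^{q-1}$, for every integer $q\ge1$;
\item[(ii)] with $b=\lceil4\kappa\rceil$ and $\Gamma=1$, if $\|\cdot\|$ comes from an inner product;
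\item[(iii)] with $b=\lceil(16/\pi)\ln(2d/\pi)\rceil$ and $\Gamma=2/\pi$, for missing outputs with coverage $\pi$.
\end{enumerate}
\end{lemma}

We first derive the upper bounds from these two statements, and then prove Theorem~\ref{thm:key}.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:log}]
Take $(b,\Gamma)$ from the relevant part of Lemma~\ref{lem:bias}. For large enough $c$, the assumption on $n$ gives $m\ge36bJ^3$. By Theorem~\ref{thm:key} and~\eqref{eq:tri}, we have $\L(\wh)\le(65\Gamma)^2\eo$ with probability at least $3/4$. In the three cases, $\Gamma^2$ equals $4(4\kappa)^{q-1}$, $1$ and $4/\pi^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}

For a kernel $u:\Z^m\to\R^d$, write $h_t=\E[u\mid z_1,\dots,z_t]$. For a sample $S$ of size $m$, write
\[
\Lh_S(w)=\frac1m\sum_{z\in S}\ell(w,z),\qquad \Nh_S(v)^2=\frac1m\sum_{z\in S}N_z(v)^2 .
\]
The first lemma says that a kernel that fits its sample becomes accurate once a small part of the sample is averaged out. It also gives a crude uniform bound. Its proof is in Appendix~\ref{app:iterate}.

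\begin{lemma}\label{lem:iterate}
Assume the $(b,\Gamma)$-bias property, and let $J=\lceil\log_2(32d)\rceil$ and $m\ge Jb$.
\begin{enumerate}
\item[(i)] Every kernel $u:\Z^m\to\R^d$ satisfies, for all $0\le t\le m-Jb$,
\[
\nL{h_t}\le2\Gamma\tau(u)+2^{-J}\nL{u}.
\]
\item[(ii)] With probability at least $7/8$ over $S\sim\D^m$, every $v\in\R^d$ satisfies $\|v\|\le32\,\Gamma d\,\Nh_S(v)$.
\end{enumerate}
\end{lemma}

The learner cannot compute $h_t$, because it involves an expectation over $\D$. The second lemma shows that the bagged kernel is nearly as small. It holds in every norm and for every distribution, and is proved in Appendix~\ref{app:bag}.

\begin{lemma}\label{lem:bag}
Let $u:\Z^m\to\R^d$ be a kernel, and let $\bar u$ be the average of $u(z_T)$ over all $m$-element subsets $T$ of $2m$ independent examples. If $g,D\ge1$ are integers with $m\ge4gD^2$, then
\[
\nL{\bar u}\le2\nL{h_{m-g}}+3\sqrt d\,2^{-D/2}\nL{u}.
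\]
\end{lemma}

Let $G$ be the event that the anchor $S_0$ satisfies the conclusion of Lemma~\ref{lem:iterate}(ii). Condition on an anchor in $G$, and define
\[
u(T)=\ERM(S_0\cup T)-w_*,\qquad s^2=4\big(\Lh_{S_0}(w_*)+\eo\big).
\]
By~\eqref{eq:tri}, $N_z(w-w_*)^2\le2\ell(w,z)+2\ell(w_*,z)$. Sum this over $S_0\cup T$ and compare the empirical minimizer with $w_*$ to get
\begin{equation}\label{eq:fit}
\Nh_{S_0}(u(T))^2+\Nh_T(u(T))^2\le4\big(\Lh_{S_0}(w_*)+\Lh_T(w_*)\big).
\end{equation}
The right side has expectation $s^2$ over $T\sim\D^m$. By symmetry, the second term on the left has expectation $\tau(u)^2$. On $G$, the first term controls $\|u(T)\|$. Hence $u$ is a kernel, and
\begin{equation}\label{eq:two}
\tau(u)\le s,\qquad \nL{u}\le32\,\Gamma d\,s.
\end{equation}

Take $g=Jb$ and $D=3J$, so that $m\ge4gD^2$. Since $2^{-J}\le1/(32d)$, Lemma~\ref{lem:iterate}(i) gives $\nL{h_{m-g}}\le3\Gamma s$. Lemma~\ref{lem:bag} then gives
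\[
\nL{\bar u}\le6\Gamma s+3\sqrt d\,(32d)^{-3/2}\cdot32\,\Gamma d\,s\le7\Gamma s.
\]

It remains to account for using $M$ random subsets instead of all subsets. Given the pool, the vectors $w_k-w_*$ are independent with mean $\bar u$. By John's theorem and~\eqref{eq:two},
\[
\E\|\wh-w_*-\bar u\|^2\le d\,\E|\wh-w_*-\bar u|^2\le\frac dM\nL{u}^2\le\Gamma^2s^2.
\]
Thus $\nL{\wh-w_*}\le8\Gamma s$ for every anchor in $G$. Since $\E s^2=8\eo$, averaging over the anchor yields
\[
\E\big[\mathbf 1_G\|\wh-w_*\|^2\big]\le512\,\Gamma^2\eo .
\]
The probability that $G$ holds and $\|\wh-w_*\|^2>4096\,\Gamma^2\eo$ is therefore at most $1/8$. The probability that $G$ fails is also at most $1/8$. This proves Theorem~\ref{thm:key}.\qed

\section{Conclusions}\label{sec:concl}

For regression, learning with a target risk needs neither smoothness nor strong convexity. With a bounded condition number, any positive power of the dimension suffices for a constant factor in every norm. The factor must grow exponentially in $\log d/\log n$, and bagging attains this tradeoff from an arbitrary empirical minimizer. In infinite dimension, the presence of $\ell_1^k$ is the only obstacle to logarithmic sample complexity.

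Our upper and lower bounds still differ by a factor $O(q\kappa\log^3d)$ in the sample size and $O(8^q)$ in the risk, and we leave these gaps open. We also do not know whether bagging is near optimal for each individual norm, rather than for the worst one.

\appendix

\section{Proof of Lemma~\ref{lem:bias}}\label{app:bias}

Let $u:\Z^b\to\R^d$ be a kernel, and write $\tau=\tau(u)$.

\paragraph{Parts (i) and (ii).}
Let $0\le j<b$. In the formula~\eqref{eq:comp} for $u_{j+1}$, the sets that omit $j+1$ contribute $-u_j$. Hence
\[
u_j(z_1,\dots,z_j)+u_{j+1}(z_1,\dots,z_{j+1})=\sum_{I\subseteq[j]}(-1)^{j-|I|}\,\E[u\mid z_I,z_{j+1}].
\]
Every term on the right is conditioned on $z_{j+1}$. Since $N_{z_{j+1}}^2$ is convex, Jensen's inequality gives
\[
\E\,N_{z_{j+1}}\big(\E[u\mid z_I,z_{j+1}]\big)^2\le\E\,N_{z_{j+1}}(u)^2=\tau^2 .
\]
On the left, $u_j$ is independent of $z_{j+1}$, so $\E N_{z_{j+1}}(u_j)^2=\nL{u_j}^2$. Also $N_{z_{j+1}}(u_{j+1})\le\sqrt\kappa\,\|u_{j+1}\|$. The triangle inequality now gives
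\begin{equation}\label{eq:chain}
\nL{u_j}\le2^j\tau+\sqrt\kappa\,\nL{u_{j+1}}.
\end{equation}
Apply this for $j=0,\dots,q-1$. Since $u_0=\E u$,
\begin{equation}\label{eq:unrolled}
\|\E u\|\le\tau\sum_{j=0}^{q-1}(2\sqrt\kappa)^j+\kappa^{q/2}\nL{u_q}.
\end{equation}
The sum is at most $2(2\sqrt\kappa)^{q-1}$. By John's theorem and~\eqref{eq:parseval},
\[
\nL{u_q}^2\le d\,\E|u_q|^2\le d\binom bq^{-1}\nL{u}^2 .
\]
For the value of $b$ in (i), we have $\binom bq\ge(b/q)^q\ge4\kappa^qd$. The last term of~\eqref{eq:unrolled} is then at most $\frac12\nL{u}$, which proves (i).

If $\|\cdot\|$ comes from an inner product, then \eqref{eq:parseval} gives $\nL{u_1}^2\le\nL{u}^2/b$ directly. Part (ii) follows from~\eqref{eq:unrolled} with $q=1$.

\paragraph{Part (iii).}
Let $I_1,\dots,I_b$ be the observed sets. Let $B$ be the set of indices that lie in fewer than $\pi b/2$ of them. By Chernoff's bound, $\Pr(j\in B)\le e^{-\pi b/8}$ for each $j\in\Omega$.

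Using an Auerbach basis, define $\psi\in\R^\Omega$ by $\psi_j=\sum_k|(\Phi e_k)_j|$. Then $|(\Phi v)_j|\le\|v\|\psi_j$ for all $v$, and $\|\psi\|_\circ\le d/\pi$ by~\eqref{eq:mask}. Distinguishing the cases $j\notin B$ and $j\in B$, we have
\[
|(\Phi u)_j|\le\frac2{\pi b}\sum_{i=1}^b\mathbf 1\{j\in I_i\}\,|(\Phi u)_j|+\mathbf 1\{j\in B\}\,\|u\|\,\psi_j .
\]
Take expectations in each coordinate. By Cauchy--Schwarz, the last term has expectation at most $e^{-\pi b/16}\nL{u}\psi_j$. Now apply the monotone norm $\|\cdot\|_\circ$ and Jensen's inequality:
\[
\|\E u\|\le\|\Phi\,\E u\|_\circ\le\frac2{\pi b}\sum_{i=1}^b\E N_{z_i}(u)+\frac d\pi e^{-\pi b/16}\nL{u}\le\frac2\pi\tau+\frac12\nL{u}.
\]
This proves (iii).\qed

\section{Proof of Lemma~\ref{lem:iterate}}\label{app:iterate}

\paragraph{Part (i).}
Let $t+b\le m$ and fix $z_1,\dots,z_t$. As a function of $z_{t+1},\dots,z_{t+b}$, the vector $h_{t+b}$ is almost surely a kernel with mean $h_t$. Apply~\eqref{eq:bias} to it, and then take the $L^2$ norm over $z_1,\dots,z_t$. This gives
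\[
\nL{h_t}\le\Gamma\big(\E N_{z_{t+1}}(h_{t+b})^2\big)^{1/2}+\tfrac12\nL{h_{t+b}}
\le\Gamma\tau(u)+\tfrac12\nL{h_{t+b}},
\]
where the second step is Jensen's inequality. Iterate $J$ times and use $\nL{h_{t+Jb}}\le\nL{u}$.

\paragraph{Part (ii).}
Put $\eta=1/(32\Gamma d)$. Let $\mathcal B$ be the event that $\Nh_S(v)<\eta$ for some $v$ with $\|v\|=1$. On $\mathcal B$, let $u(S)$ be the first such vector in a fixed dense sequence of the unit sphere. Otherwise let $u(S)=0$. Then $u$ is a kernel with $\tau(u)\le\eta$ and $\nL{u}\le1$.

For an Auerbach basis we have $\|u\|\le\sum_k|e_k^*(u)|$, so some $k$ satisfies $\E|e_k^*(u)|\ge\Pr(\mathcal B)/d$. Replace $u$ by $-u$ whenever $e_k^*(u)<0$. This changes neither $\tau(u)$ nor $\nL{u}$. Part (i) with $t=0$ now gives
\[
\frac{\Pr(\mathcal B)}d\le e_k^*(\E u)\le\|\E u\|\le2\Gamma\eta+2^{-J}\le\frac3{32d}.
\]
Hence $\Pr(\mathcal B)<1/8$.\qed

\section{Proof of Lemma~\ref{lem:bag}}\label{app:bag}

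For $0\le t\le m$, let $H_t$ be the average of $h_t(z_T)$ over all $t$-element subsets $T$ of $[2m]$. Then $H_m=\bar u$. By the triangle inequality and Jensen's inequality,
\begin{equation}\label{eq:Ht}
\nL{H_t}\le\nL{h_t}\le\nL{h_{m-g}}\qquad\text{for }t=0,1,\dots,m-g.
\end{equation}
We extrapolate this bound to $t=m$ by showing that $H_t$ is nearly a polynomial of low degree in $t$.

Let $U_j$ be the average of $u_j(z_I)$ over all $j$-element subsets $I$ of $[2m]$. Hoeffding's decomposition gives
\[
H_t=\sum_{j=0}^m\binom tjU_j .
\]
The vectors $U_j$ are orthogonal, and $\E|U_j|^2=\binom{2m}j^{-1}\E|u_j|^2$. For real $t$, define
\[
P(t)=\sum_{j=0}^{D}\frac{t(t-1)\cdots(t-j+1)}{j!}\,U_j .
\]
For integers $0\le t\le m$, we have $\binom tj\le\binom mj\le2^{-j}\binom{2m}j$. Therefore, by~\eqref{eq:parseval},
\[
\E|H_t-P(t)|^2=\sum_{j=D+1}^m\frac{\binom tj^2}{\binom{2m}j}\,\E|u_j|^2\le2^{-D}\nL{u}^2.
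\]
John's theorem turns this into
\begin{equation}\label{eq:tail}
\nL{H_t-P(t)}\le\rho:=\sqrt d\,2^{-D/2}\nL{u}\qquad\text{for }t=0,1,\dots,m.
\end{equation}

Let $\mu=\max_{t\in[0,m]}\nL{P(t)}$. Markov's polynomial inequality, applied in the norm $\nL{\cdot}$, shows that $P$ is $(2D^2\mu/m)$-Lipschitz on $[0,m]$. Every point of $[0,m]$ is within $g$ of an integer in $[0,m-g]$. By~\eqref{eq:Ht} and~\eqref{eq:tail},
\[
\mu\le\nL{h_{m-g}}+\rho+\frac{2gD^2}m\,\mu\le\nL{h_{m-g}}+\rho+\frac\mu2 .
\]
It follows that $\nL{\bar u}\le\mu+\rho\le2\nL{h_{m-g}}+3\rho$.\qed

\section{Proofs of Theorems~\ref{thm:lower} and~\ref{thm:linear}}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $\theta=1/(2n)$ and define $r$ by $(16n)^{2/r}=\kappa/2$. Since $4\le\kappa\le n$, we have $2\le r<\infty$. Fix $w^0\in\{-1,1\}^d$. An example reveals $w^0$ on a random set $I$ that contains each coordinate independently with probability $\theta$. The loss is
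\[
\ell(w,z)=\max\big\{\|(w-w^0)_I\|_r,\ \|w\|_\infty\big\}^2 .
\]
This is the squared norm of a linear residual, and $\eo\le\L(w^0)=1$.

\emph{The condition number.} Let $\|u\|_r=1$. Then
\[
N_z(u)=\max\{\|u_I\|_r,\|u\|_\infty\}\le1 .
\]
If $\|u\|_\infty^r\ge\theta/8$, then $N_z(u)^r\ge\theta/8$ always. Otherwise $\|u_I\|_r^r$ has mean $\theta$ and variance at most $\theta\|u\|_\infty^r\le\theta^2/8$. By Chebyshev's inequality, it is then at least $\theta/2$ with probability at least $1/2$. In both cases
\[
\E N_z(u)^2\ge\tfrac12(\theta/8)^{2/r}=1/\kappa .
\]

\emph{The risk.} Draw $w^0$ uniformly, and use the convention $\operatorname{sign}(0)=1$. Let $W$ be the set of coordinates $j$ that no training example reveals and for which $w^0_j=-\operatorname{sign}(\wh_j)$.

Coordinates are unrevealed independently, each with probability $(1-\theta)^n\ge1/2$. Given the sample and the learner's randomness, the unrevealed signs are independent and uniform. Thus $|W|$ is binomial with $d$ trials and success probability at least $1/4$. By Hoeffding's inequality, $|W|\ge d/8$ with probability at least $1-e^{-d/32}$.

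On this event, a fresh set $I$ meets $W$ in a binomial number of coordinates, with mean at least $d/(16n)\ge8$. By Chebyshev's inequality, $|I\cap W|\ge d/(32n)$ with probability at least $1/2$. Each $j\in W$ has $|\wh_j-w^0_j|\ge1$. Hence
\[
\L(\wh)\ge\frac12\Big(\frac d{32n}\Big)^{2/r}=\frac12\Big(\frac\kappa2\Big)^{\ln(d/(32n))/\ln(16n)}.
\]
The probability bound holds on average over $w^0$, so it holds for some fixed $w^0$. Finally, $n\le d^{1/q}/32$ implies $d/(32n)\ge(16n)^{q-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(a)]
Put $\eta=\sqrt{9n/d}<1$. There is a set $V$ of $2^{n+2}$ Euclidean unit vectors whose pairwise inner products are at most $\eta$ in absolute value. Indeed, normalized random sign vectors fail with probability at most $4^{n+2}e^{-d\eta^2/2}<1$.

Let $I$ be a uniformly random subset of $V$, and set
\[
\ell(w,z)=\max\big(\{\eta\}\cup\{|\langle v,w\rangle|:v\in I\}\big)^2 .
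\]
This is a problem with missing outputs in the maximum norm. The constant $\eta$ comes from one extra output, which is always observed and has feature vector zero and label $\eta$. For each $u$, the vector $v\in V$ that maximizes $|\langle v,u\rangle|$ is observed with probability $1/2$, so we may take $\kappa=2$. Also $\eo=\eta^2$.

With probability $1-(1-2^{-n})^{|V|}\ge1-e^{-4}$, some $v\in V$ is missed by all $n$ examples. Then $w=v$ has the least possible loss $\eta^2$ on each of them, while $\L(v)\ge1/2=\frac d{18n}\eo$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}(b)]
By the Gilbert--Varshamov bound, there is a set $V\subseteq\{-1,1\}^d$ of size at least $e^{d/8}$ with pairwise Hamming distances at least $d/4$. Let $\Delta(w)$ be the $\ell_\infty$ distance from $w$ to the convex hull of $V$. Given $w_*\in V$, an example reveals one uniformly random coordinate $j$ of $w_*$, and
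\[
\ell(w,z)=\big(|w_j-w_{*j}|+\Delta(w)\big)^2 .
\]
This loss is convex and is at most $4\|w-w_*\|_\infty^2$.

Fix $w$, and let $w'=\sum_v\lambda_vv$ be a nearest point of the hull. Put $\mu=\E\sqrt{\ell(w,z)}$. Then $\mu\ge\Delta(w)$, and
\[
\mu\ge\E_j|w'_j-w_{*j}|=\E_j(1-w_{*j}w'_j)\ge\frac{1-\lambda_{w_*}}2\ge\frac{\|w'-w_*\|_\infty}4 .
\]
Hence $\|w-w_*\|_\infty\le5\mu\le5\sqrt{\L(w)}$. This gives $\ell(w,z)\le100\L(w)$. It also shows that $\L(w)<1/25$ forces $\operatorname{sign}(w)=w_*$.

Given the queried coordinates and its own randomness, the learner has at most $2^n$ possible outputs. For a uniformly random $w_*\in V$, it therefore has risk below $1/25$ with probability at most $2^ne^{-d/8}\le e^{-d/15}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:banach}}\label{app:banach}

\paragraph{Part (a).}
We use the following theorem of Giesy and Pisier; see~\cite[Chapter 13]{DJT}. If $X$ does not contain $\ell_1^k$ uniformly, then there are $r\in(1,2]$ and $T<\infty$ such that, in both $X$ and $X^*$, independent random signs $\sigma_i$ satisfy
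\[
\Big(\E\Big\|\sum_i\sigma_ix_i\Big\|^2\Big)^{1/2}\le T\Big(\sum_i\|x_i\|^r\Big)^{1/r}.
\]
In this display the norm is that of the space in question. By symmetrization, independent copies $\zeta_i$ of a random vector $\zeta$ in $Y\in\{X,X^*\}$ satisfy
\begin{equation}\label{eq:lln}
\Big\|\frac1b\sum_{i=1}^b\zeta_i-\E\zeta\Big\|_{L^2(Y)}\le\gamma\,\|\zeta\|_{L^2(Y)},\qquad\gamma=2Tb^{1/r-1}.
\end{equation}
Put $\kappa=\beta/\alpha$, and choose $b$ so that $\gamma\le1/(24\sqrt\kappa)$.

Let $u:\Z^b\to X$ be a kernel, and let $\xi:\Z\to X^*$ be a simple function. By symmetry,
\[
\E\langle\xi(z_1),u_1(z_1)\rangle=\E\Big\langle\frac1b\sum_{i=1}^b\xi(z_i)-\E\xi,\ u\Big\rangle .
\]
Apply~\eqref{eq:lln} in $X^*$, and take the supremum over $\|\xi\|_{L^2(X^*)}\le1$. This gives $\|u_1\|_{L^2(X)}\le\gamma\|u\|_{L^2(X)}$. The proof of~\eqref{eq:chain} did not use finite dimension, and its case $j=0$ yields
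\begin{equation}\label{eq:biasX}
\|\E u\|\le\tau(u)+\sqrt\beta\,\gamma\,\|u\|_{L^2(X)}.
\end{equation}

As in~\cite{MJ}, the learner works in stages of fixed size, starting from the center $v=0$. In each stage it takes $b$ fresh blocks of $b$ examples. On each block $S$ it minimizes, to additive accuracy $\ep$,
\[
F_S(w)=\frac1b\sum_{z\in S}\ell(w,z)+\frac\alpha{36}\|w-v\|_X^2 ,
\]
choosing the first acceptable point $w_S$ of a fixed dense sequence in $X$. The next center $v'$ is the average of these $b$ points.

Condition on $v$, and put $u=w_S-w_*$, $\Delta=\|v-w_*\|$ and $s^2=2\ep+\Delta^2/36$. Comparison with $w_*$ gives $\E F_S(w_S)\le s^2$. With~\eqref{eq:tri}, this implies
\[
\tau(u)\le2s,\qquad\sqrt\alpha\,\|u\|_{L^2(X)}\le6s+\Delta\le12s .
\]
Bound the mean of $v'-w_*$ by~\eqref{eq:biasX} and its fluctuation by~\eqref{eq:lln} in $X$. We obtain
\[
\nL{v'-w_*}\le2s+24\sqrt\kappa\,\gamma s\le3s\le5\sqrt{\ep}+\Delta/2 .
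\]
After $k$ stages, the $L^2$ error is therefore at most $10\sqrt{\ep}+2^{-k}\sqrt\beta R$. For $k=O(\log(2+\beta R^2/\ep))$, this is at most $11\sqrt{\ep}$. By~\eqref{eq:tri}, the final center has expected risk at most $144\ep$.

\paragraph{Part (b).}
Take $x_1,\dots,x_k$ as in~\eqref{eq:l1}, and let $w_*=x_t$ for a uniformly random $t\in[k]$. For $I\subseteq[k]$, define the subspace
\[
E_I=\Big\{\sum_{j\in I}a_jx_j:\ \sum_{j\in I}a_j=0\Big\}.
\]
An example is generated from a set $I$ that contains $t$ and contains each other index independently with probability $1/2$. The map $A_z$ is the quotient map $X\to X/E_I$, and $y_z=A_zx_t$. All $x_j$ with $j\in I$ have the same image, so the example is a function of $I$ alone. We have $\L(w_*)=0$ and $N_z(u)=\operatorname{dist}(u,E_I)\le\|u\|_X$.

To verify the value of $\alpha$, fix $u$ and put $\mu=\E N_z(u)$. Let $v=\sum_ja_jx_j$ be a point of $E_{[k]}$ nearest to $u$. Since $E_I\subseteq E_{[k]}$, we have $\|u-v\|_X\le\mu$. Since $\sum_ja_j=0$, we have $\sum_{j\ne t}|a_j|\ge\frac12\sum_j|a_j|$. Hence, by~\eqref{eq:l1},
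\[
2\mu\ge\E\operatorname{dist}(v,E_I)\ge\frac12\,\E\sum_{j\notin I}|a_j|=\frac14\sum_{j\ne t}|a_j|\ge\frac18\|v\|_X .
\]
Thus $\|u\|_X\le17\mu\le17\|u\|$, as required.

Given $n$ examples, $t$ is uniform on the intersection of their sets. The size of this intersection tends to infinity in probability as $k\to\infty$. The points $x_j$ are at least $1$ apart, so any output is at distance less than $1/2$ from at most one of them. For large $k$, we therefore have $\|\wh-w_*\|_X\ge1/2$ with probability at least $3/4$, and the same holds for some fixed $t$. On this event, $\L(\wh)=\|\wh-w_*\|^2\ge\alpha/4$.\qed

\end{document}
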